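# Sample complexity of risk-neutral PDE-constrained generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-neutral generalized Nash equilibrium problems with a linear elliptic state equation and an almost sure pointwise state constraint are considered. The objectives are of tracking type with positive control costs, the random inputs and convex strategy sets are bounded, and a Slater condition holds. From independent samples of an unknown law, a strategy profile is sought that has equilibrium gap at most $\varepsilon$ and violates the state constraint with probability at most $\delta$. Let $n(\varepsilon)$ be the first $n$ at which the Kolmogorov width $d_n$ of the admissible constraint normals satisfies $d_n^2<n\varepsilon$. For optimization problems and for games with a common observation operator, the minimax sample size at fixed confidence is shown to be of order $1/\varepsilon+n(\varepsilon)/\delta$, whatever the widths. For general, possibly non-monotone games the same holds up to a factor $\log(1/\varepsilon)$, which disappears for power-law widths.

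For deterministic control operators in dimension $d\le3$, the order is $1/\varepsilon+\varepsilon^{-d/4}/\delta$ if the coefficients are uniformly Lipschitz, or merely measurable and $d=3$. In the Lipschitz case, with obstacles bounded in $H^2$, a tightened Moreau–Yosida scheme attains this order. If the controls also carry random scalar gains, non-variational equilibria of the tightened sampled game can require $\varepsilon^{-d/2}/\delta$ samples. The strict uniform feasible response condition excludes this.

## 1 Introduction

A control computed from finitely many realizations of a random partial differential equation (PDE) is eventually applied to a realization it has never met. The effect on the expected cost is well understood [19, 20]. Much less is known about the effect on a pointwise bound for the state, which a single unfavorable realization can break.

Gahururu, Hintermüller and Surowiec [11] introduced the $N$-player generalized Nash equilibrium problem (GNEP) in which player $i$ solves

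$$\min_{z_i\in Z^i_{\rm ad}}\big\{J_i(z_i,z_{-i})\ \big|\ u(z_i,z_{-i},\omega)\ge\psi(\omega)\ \text{ in } D,\ \ \mathbb P\text{-a.s.}\big\}.\tag{1.1}$$

Here $u$ solves a linear elliptic PDE with random inputs and $J_i$ is an expected cost. They proved existence, optimality conditions and the convergence of a Moreau–Yosida approximation, the last under a strict uniform feasible response (SUFR) condition. For one player they also bounded the probability of a large $L^2$-violation. They left open an $L^\infty$-version of this bound, its extension to games, and a joint analysis of sampling, smoothing and discretization. Behind these lies a question that does not depend on the algorithm: how many samples does (1.1) require?

For convex programs in $n$ variables, order $n/\delta$ samples ensure a violation probability of at most $\delta$ [4, 5], with an extension to variational inequalities in [21]. The reason is that at most $n$ sampled constraints support the solution. In function space all of them may do so. A posteriori certificates [6, 10] give no sample size in advance. Tightening the constraint by a margin gives a priori bounds, through covering numbers in finite dimensions [18], or dimension-free with a quadratic dependence on the inverse margin [16]. For almost sure conic constraints in Banach spaces, [13] proves consistency and derives a penalty rule and a feasibility estimate. The rates in [3] require multipliers with bounded densities, which state constraints generally lack. To our knowledge, matching upper and lower bounds were not available for (1.1), even for $N=1$.

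Under the boundedness and Slater hypotheses of Assumption 1 below, our contributions are the following.

1. We identify the quantity $n(\varepsilon)$ that replaces the number of variables. For $N=1$ and for games with a common observation operator, it determines the minimax sample size up to constants, jointly in accuracy, risk and confidence. For general games we lose at most a logarithm (Theorem 1).
2. We construct a convex approximation of the sampled problem with only $O(n(\varepsilon))$ essential constraints, however many are sampled (Proposition 2).
3. For control operators that are deterministic up to scalar gains, we obtain the sharp exponent $d/4$ for Lipschitz coefficients, and for measurable ones if $d=3$ (Theorem 2).
4. In the Lipschitz case with $H^2$-obstacles, we give a joint choice of sample size, penalty parameter, discretization error and solver tolerance for which a tightened form of the scheme in [11] has optimal sample size (Theorem 3).
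5. In the Lipschitz case, we show that SUFR halves the exponent needed to make all generalized equilibria of the tightened sampled game reliable (Theorem 4).

None of the bounds depends on the stochastic dimension, and no monotonicity of the game is assumed. For comparison, a uniform mesh of width $\varepsilon^{1/2}$ has $\varepsilon^{-d/2}$ unknowns. The correct number in (3) is the square root of this.

The construction in (2) optimizes over an ellipsoid of controls. It is related to the method of inscribed ellipsoids [23] and to Gaussian margin machines [8]. The new ingredient is the count of its essential constraints. We pass from this count to probabilities by the sampling lemma [12] and sample compression [17]. The lower bounds follow the pattern of [9].

Section 2 contains the assumptions and the elliptic estimates. Section 3 determines the sample complexity. Section 4 treats the Moreau–Yosida scheme and SUFR, and Section 5 lists what remains open.

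## 2 Problem formulation

### 2.1 Notation and standing assumptions

Let $D\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded domain that is a convex polyhedron or of class $C^{1,1}$. Put $H=L^2(D)^N$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner products and norms of $L^2(D)$ and $H$, and $\langle\cdot,\cdot\rangle$ and $|\cdot|_F$ for their Frobenius counterparts.

We fix $R\ge1$ and $\kappa\in(0,1]$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $D,N,R,\kappa$. Throughout, $\varepsilon,\delta\in(0,c]$ and $\beta\in(0,1/8]$.

For $z\in H$, the state $u(z,\omega)\in H_0^1(D)$ is the weak solution of

$$-\operatorname{div}(A(\omega)\nabla u)=B_1(\omega)z_1+\dots+B_N(\omega)z_N+f(\omega).$$

We write $u=S(\omega)z+u_f(\omega)$ with $Sz=\sum_iS_iz_i$. The objectives and the slack of the state constraint are

$$J_i(z)=\tfrac12\mathbb E\|T_iu(z,\cdot)-u_d^i\|^2+\tfrac12\|z_i\|^2,\qquad \rho(z,\omega)=\operatorname*{ess\,inf}_D\,\big(u(z,\omega)-\psi(\omega)\big).$$

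The slack is concave in $z$. Other positive control costs are reduced to this case by rescaling $z_i$, which changes $R$.

**Assumption 1**

(i) (*Random inputs*) $A$, $B_i$, $f$ and $\psi$ are measurable, with $R^{-1}\le A\le R$, $\|B_i(\omega)\|_{\mathcal L(L^2(D))}\le R$, $\|f(\omega)\|\le R$ and $\psi(\omega)\in C(\bar D)$.

(ii) (*Players*) $Z_{\rm ad}=\prod_iZ_{\rm ad}^i$ is closed, convex and contained in the ball of radius $R$ about $0$. Moreover, $\|T_i\|_{\mathcal L(L^2(D))}\le R$ and $\|u_d^i\|\le R$.

(iii) (*Slater condition*) There is $z^0\in Z_{\rm ad}$ with $\rho(z^0,\cdot)\ge\kappa$ a.s.

The next conditions are imposed only where stated.

**Assumption 2**

(i) (*Control mapping*) $B_i(\omega)=b_i(\omega)B_i^0$, with scalars $|b_i(\omega)|\le R$ and deterministic operators satisfying $\|B_i^0\|\le R$.

(ii) (*Higher regularity*) $A(\omega)$ is Lipschitz with constant $R$.

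### 2.2 Linear elliptic PDEs and their widths

**Definition 1** For a continuous seminorm $p$ on $L^2(D)$, let

$$d_n=d_n(p)=\inf_{\dim E\le n}\ \sup\{p(v): v\perp E,\ \|v\|\le1\},\qquad n(\varepsilon)=\min\{n\ge1: d_n^2<n\varepsilon\}.$$

The seminorm $p$ is the support function of the convex symmetric set $\mathcal K=\{g:(g,\cdot)\le p\}$, which plays the role of the admissible constraint normals. The inner supremum equals $\sup_{g\in\mathcal K}\operatorname{dist}(g,E)$, so $d_n$ is the Kolmogorov width of $\mathcal K$. As $d_n$ is nonincreasing,

$$n(\varepsilon/k)\le k\,n(\varepsilon)\qquad\text{for } k\in\mathbb N.\tag{2.1}$$

We extend $p$ to $H$ by $p(z)=\sum_ip(z_i)$. With $n=Nn(\varepsilon)$, we then have

$$p(v)\le\sqrt{n\varepsilon}\,\|v\|\quad\text{on a closed subspace of $H$ of codimension at most } n.\tag{2.2}$$

We need Stampacchia's estimate in the following form. If $y\in H^1(D)$, $-\operatorname{div}(A\nabla y)=g\in L^2(D)$ and $(y-k)_+\in H_0^1(D)$, then

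$$\operatorname{ess\,sup}y\le k+C\|g\|\,|\{y>k\}|^{2/d-1/2}.\tag{2.3}$$

To see this, test with $w=(y-l)_+$ for $l\ge k$ and use $\|w\|\le C|\{y>l\}|^{1/d}\|\nabla w\|$. This gives $(l'-l)^2|\{y>l'\}|\le C\|g\|^2|\{y>l\}|^{4/d}$ for $l'>l$. Since $4/d>1$, Stampacchia's iteration [15, Ch. II, Lemma B.1] yields (2.3).

Let $G_Ag\in H_0^1(D)$ be the solution with right-hand side $g$. Put

$$p_\infty(g)=\sup_{R^{-1}\le A\le R}\|G_Ag\|_{L^\infty},\qquad p_1(g)=\|G_1g\|_{L^\infty}.$$

**Proposition 1** *Let $n\ge1$.*

*(i) We have $p_\infty\le C\|\cdot\|$. For $d=1,2,3$, the width $d_n(p_\infty)$ is at most $Cn^{-1}$, $C(\log(n+1)/n)^{1/2}$ and $Cn^{-1/6}$, respectively.*

*(ii) We have $d_n(p_1)\le Cn^{1/2-2/d}$. Under Assumption 2(ii), $\|G_Ag\|_{L^\infty}\le Cp_1(g)$.*

*Proof* The first bound is (2.3) with $k=0$, applied to $\pm G_Ag$. Now let $\|g\|\le1$, with $g$ orthogonal to the first $n$ Dirichlet eigenfunctions of $-\Delta$. Put $h=(n+1)^{-1/d}$. The next eigenvalue is at least $ch^{-2}$, so

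$$\|G_Ag\|_{H^1}\le Ch,\qquad\|G_1g\|\le Ch^2.$$

Let $y=\pm G_Ag$. If $d=1$, then $\|y\|_{L^\infty}\le Ch$. If $d=2$, Trudinger's inequality [14, Thm. 7.15] gives $|\{y>k\}|\le Ce^{-ck^2/h^2}$, and we take $k=Ch\sqrt{\log(1/h)}$ in (2.3). If $d=3$, then $|\{y>k\}|\le(Ch/k)^6$, and we take $k=h^{1/2}$. This proves (i).

For $y=\pm G_1g$ we use $|\{y>k\}|\le(Ch^2/k)^2$ and $k=h^{2-d/2}$. This bounds $d_n(p_1)$.

Finally, let $g$ be arbitrary, let $A$ be Lipschitz, and put $w=G_1g$. Then $r=G_Ag-w/A\in H_0^1(D)$ solves

$$\operatorname{div}(A\nabla r)=\operatorname{div}(w\nabla A/A).$$

The maximum estimate [14, Thm. 8.16] gives $\|r\|_{L^\infty}\le C\|w\nabla A/A\|_{L^\infty}\le Cp_1(g)$. ∎

In particular, each $S(\omega):H\to L^\infty(D)$ is compact and has norm at most $C$.

### 2.3 Approximate equilibria

Let $X_{\rm ad}=\{z\in Z_{\rm ad}:\rho(z,\cdot)\ge0\text{ a.s.}\}$, and let $\Psi(z,v)=\sum_i[J_i(z)-J_i(v_i,z_{-i})]$ be the Nikaido–Isoda function.

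**Definition 2** A profile $z\in Z_{\rm ad}$ is an *$(\varepsilon,\delta)$-equilibrium* if

$$\sup_{v\in X_{\rm ad}}\Psi(z,v)\le\varepsilon\qquad\text{and}\qquad V(z):=\mathbb P(\rho(z,\cdot)<0)\le\delta.$$

Thus the original constraint holds throughout $D$, without any tolerance, with probability at least $1-\delta$. No player gains more than $\varepsilon$ by an almost surely feasible deviation. For $\varepsilon=\delta=0$ these are the variational equilibria of [11]. For $N=1$ the first condition reads $J(z)\le\min_{X_{\rm ad}}J+\varepsilon$, as in [7].

A *rule* maps the deterministic data and $M$ independent realizations of $(A,B,f,\psi)$ to a point of $Z_{\rm ad}$. It may be randomized, and it does not know $\mathbb P$. For a class $\mathcal C$ of games, the *sample complexity* $M^*(\mathcal C)$ is the least $M$ for which some rule returns an $(\varepsilon,\delta)$-equilibrium with probability at least $1-\beta$ for every game in $\mathcal C$.

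Subsets of $H$ are separable. Hence, with probability one, all profiles whose slack is a.s. at least $0$, or at least $\kappa$, have that property at every sampled point. We use this tacitly.

The pseudo-gradient $F=(\nabla_{z_i}J_i)_i$ has the form $F(z)=z+\mathbb E[L(\cdot)z+l(\cdot)]$, where

$$L=(S_i^*T_i^*T_iS)_i,\qquad l=\big(S_i^*T_i^*(T_iu_f-u_d^i)\big)_i.$$

Let $F_M$ denote its sample average. Since $J_i$ is $1$-strongly convex in $z_i$, every $\widetilde F\in H$ satisfies

$$\Psi(z,v)\le(F(z),z-v)-\tfrac12\|z-v\|^2\le(\widetilde F,z-v)+\tfrac12\|F(z)-\widetilde F\|^2.\tag{2.4}$$

Suppose an operator $S$ maps a separable Hilbert space into $L^\infty(D)$ with norm $a$. Then $\sum_j|Se_j|^2\le a^2$ a.e. for an orthonormal basis $(e_j)$. Its Hilbert–Schmidt norm as a map into $L^2(D)$ therefore satisfies

$$\|S\|_{\rm HS}^2\le|D|\,a^2.\tag{2.5}$$

**Lemma 1** *If $M\ge C\log(1/\beta)/\varepsilon$, then $\sup_{Z_{\rm ad}}\|F_M-F\|\le\sqrt\varepsilon$ with probability at least $1-\beta/3$.*

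*Proof* By (2.5), $(L,l)$ is a bounded random element of a Hilbert space. A mean of $M$ independent centered elements of norm at most $a$ has norm above $t$ with probability at most $2e^{-Mt^2/(2a^2)}$ [22, Thm. 3.5]. ∎

## 3 Sample complexity

### 3.1 Main results

Let $\mathcal C(p)$ be the class of games that satisfy Assumption 1 and

$$\|S_i(\omega)v\|_{L^\infty}\le p(v)\qquad\text{for all } i,\ \omega,\ v.$$

Let $\mathcal C_0(p)$ be the subclass with $T_1=\dots=T_N$. The two classes coincide for $N=1$.

**Theorem 1** *Let $p$ be any continuous seminorm on $L^2(D)$, and put*

$$\mathfrak m=\frac{n(\varepsilon)+\log(1/\beta)}{\delta}+\frac{\log(1/\beta)}{\varepsilon}.$$

*The following hold with constants independent of $p$.*

*(i) $M^*(\mathcal C_0(p))\le C\mathfrak m$.*

*(ii) $M^*(\mathcal C(p))\le C\mathfrak m+C\,n(\sqrt\varepsilon)\log(1/\varepsilon)/\delta$.*

*(iii) If $p$ is normalized by $d_0(p)=1$, $\kappa\le1/8$, and $R$ exceeds a constant $R_0(D)$, then $M^*(\mathcal C_0(p))\ge c\,\mathfrak m$.*

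If the kernel of $p$ has finite codimension $n$, then $n(\varepsilon)\le n$, and the first term of $\mathfrak m$ reduces to the order known from [5]. The additional term in (ii) is at most $\mathfrak m\log(1/\varepsilon)$. If $d_n$ is comparable to $n^{-\alpha}$ with $\alpha\ge0$, then $n(\varepsilon)$ is comparable to $\varepsilon^{-1/(1+2\alpha)}$ and that term is of lower order.

**Theorem 2** *Let $\kappa\le1/8$ and $R\ge R_0(D)$. Let $\mathfrak m_\theta$ denote $\mathfrak m$ with $\varepsilon^{-\theta}$ in place of $n(\varepsilon)$. Consider games with arbitrary $T_i$ that satisfy Assumption 1.*

*(i) For the class of all such games, $M^*\asymp\mathfrak m_1$.*

*(ii) For those satisfying Assumption 2, $M^*\asymp\mathfrak m_{d/4}$.*

*(iii) For those satisfying Assumption 2(i), $M^*\asymp\mathfrak m_{3/4}$ if $d=3$. If $d=2$, then $c\,\mathfrak m_{1/2}\le M^*\le C\sqrt{\log(1/\varepsilon)}\,\mathfrak m_{1/2}$.*

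The proofs occupy the rest of this section. We begin with a deterministic result.

### 3.2 An ellipsoidal approximation with few essential constraints

Let $E\subset H$ be a finite-dimensional subspace with unit ball $\mathbb B$ and orthogonal projection $P$. No constant below depends on $\dim E$. Put

$$n=Nn(\varepsilon),\qquad\tau=\varepsilon/n.$$

By (2.2), $p\le\sqrt{n\varepsilon}\,\|\cdot\|$ on a subspace $E_0\subset E$ of codimension at most $n$.

Let $\Phi$ be a continuous, $1$-strongly convex quadratic function with $\|\nabla\Phi\|\le C$ on $Z_{\rm ad}$. Let $X_1,\dots,X_K\subset E$ be closed convex sets with

$$Pz^0+\{v\in E:p(v)\le\kappa/2\}\subset X_k.\tag{3.1}$$

For invertible $U\in\mathcal L(E)$, define

$$\mathcal J(z,U)=\Phi(z)+\tfrac12|U|_F^2-\tau\log|\det U|.$$

For $I\subset[K]=\{1,\dots,K\}$, consider

$$W(I)=\min\{\mathcal J(z,U): z\in Z_{\rm ad},\ Pz+U\mathbb B\subset X_k\text{ for }k\in I\}.\tag{3.2}$$

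Multiplying $U$ on the right by an orthogonal map changes nothing. By polar decomposition we may therefore fix any invertible $U_0$ and restrict to $U=U_0Y$ with $Y$ symmetric positive definite. We call this the *chart at $U_0$*. In each chart, (3.2) is a strongly convex program in $(z,Y)$, and it is feasible by (3.1). It thus has a solution, whose first component $z(I)$ is unique.

**Proposition 2** *There is an integer $k_0\le Cn$, independent of $K$, with the following properties.*

*(i) (Accuracy) If $v\in Z_{\rm ad}$ and $Pv\in X_k$ for all $k\in I$, then $(\nabla\Phi(z(I)),z(I)-v)\le C\varepsilon$.*

*(ii) (Essential constraints) For every $I$, at most $k_0$ indices $k\in I$ satisfy $Pz(I\setminus\{k\})\notin X_k$.*

*(iii) (Approximate basis) There is $I_0\subset[K]$ with $|I_0|\le k_0$ such that $\|z(I)-z([K])\|^2\le C\varepsilon$ for all $I\supset I_0$.*

We split the proof into four lemmas.

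**Lemma 2** *Let $\xi=(z,U)$ and $\xi'=(z',U(\mathrm{id}+\Theta))$, with $\mathrm{id}+\Theta$ symmetric positive definite. Suppose that $\theta=\mathcal J(\xi)-\mathcal J(\xi')\ge0$ and $\mathcal J(\frac{\xi+\xi'}2)\ge\mathcal J(\xi')$. Then $\|z'-z\|^2\le4\theta$. If $\theta\le\tau/10$, then also $|\Theta|_F^2\le9\theta/\tau$.*

*Proof* Let $x_j>-1$ be the eigenvalues of $\Theta$. Then

$$\frac\theta2\ge\frac{\mathcal J(\xi)+\mathcal J(\xi')}2-\mathcal J\Big(\frac{\xi+\xi'}2\Big)\ge\frac{\|z'-z\|^2}8+\frac\tau2\sum_j\log\Big(1+\frac{x_j^2}{4(1+x_j)}\Big).$$

This gives the first claim. If $\theta\le\tau/10$, it also gives

$$\sum_j\frac{x_j^2}{4(1+x_j)}\le e^{\theta/\tau}-1\le1.1\,\theta/\tau<\tfrac18.$$

Hence every $x_j<1$, and $\sum_jx_j^2\le8.8\,\theta/\tau$. ∎

The next lemma shows that a constraint violated by the center must raise the optimal value. It is the analogue of the volume reduction in [23].

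**Lemma 3** *If $k\in I$ and $Pz(I\setminus\{k\})\notin X_k$, then $W(I)-W(I\setminus\{k\})\ge\tau/20$.*

*Proof* Let $\xi=(z,U)$ solve (3.2) for $I$. Let $\xi'=(z',UY)$, with $Y=\mathrm{id}+\Theta$, solve it for $I\setminus\{k\}$ in the chart at $U$. Suppose that $\theta=\mathcal J(\xi)-\mathcal J(\xi')<\tau/20$. Lemma 2 gives $Y\preceq2\,\mathrm{id}$. Since $Pz+U\mathbb B\subset X_k$, the vector $a=U^{-1}P(z'-z)$ has $\|a\|>1$.

The support function of $\operatorname{conv}(\mathbb B\cup(a+Y\mathbb B))$ is $\max\{\|g\|,(g,a)+\|Yg\|\}$. Writing a maximum as the mean plus half the distance, we bound it below by

$$\tfrac12(g,a)+\|(\mathrm{id}+\tfrac12\Theta)g\|+\tfrac12\big(|(g,a)|-\|\Theta g\|\big)_+.$$

For $s,t\ge0$ we have $(s-t)_+^2\ge s^2/2-t^2$. The square of the sum of the last two terms is therefore at least

$$\|(\mathrm{id}+\tfrac12\Theta)g\|^2+\tfrac18(g,a)^2-\tfrac14\|\Theta g\|^2=(g,\Sigma g),\qquad\Sigma=Y+\tfrac18\,a\otimes a.$$

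So the convex hull contains $a/2+\Sigma^{1/2}\mathbb B$, and $\xi''=(\frac{z+z'}2,U\Sigma^{1/2})$ is feasible for $I\setminus\{k\}$.

We estimate the three terms of $\mathcal J(\xi'')$, using $Y\preceq\frac12(\mathrm{id}+Y^2)$ for the second:

$$\begin{aligned}
\Phi(\tfrac{z+z'}2)&\le\tfrac12\Phi(z)+\tfrac12\Phi(z')-\tfrac18\|z'-z\|^2,\\
\tfrac12|U\Sigma^{1/2}|_F^2&\le\tfrac14|U|_F^2+\tfrac14|UY|_F^2+\tfrac1{16}\|z'-z\|^2,\\
\log\det\Sigma&=\log\det Y+\log\big(1+\tfrac18(a,Y^{-1}a)\big)\ge\log\det Y+\log\tfrac{17}{16}.
\end{aligned}$$

It follows that $\mathcal J(\xi'')\le\mathcal J(\xi')+\frac\theta2-\frac\tau2\log\frac{17}{16}<\mathcal J(\xi')$, a contradiction. ∎

We next bound the multipliers. Let $\widehat X_k$ be the closed convex set of pairs $(x,Y)$, with $x\in E$ and $Y$ symmetric, such that $x+UY\mathbb B\subset X_k$. Here $(z,U)$ is a solution of (3.2) for $I$. Let $P_0$ be the orthogonal projection onto $E_0$.

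**Lemma 4** *There are $g_k\in E$ and symmetric $\Gamma_k\succeq0$, $k\in I$, such that*

$$(g_k,x-Pz)-\langle\Gamma_k,Y-\mathrm{id}\rangle\ge0\qquad\text{for }(x,Y)\in\widehat X_k,\tag{3.3}$$

$$\Big(\nabla\Phi(z)-\sum_kg_k,\ v-z\Big)\ge0\quad\text{for }v\in Z_{\rm ad},\qquad\sum_k\Gamma_k=\tau\,\mathrm{id}-U^*U.\tag{3.4}$$

*They satisfy*

$$\sum_k\operatorname{tr}\Gamma_k\le C\varepsilon,\qquad\sum_k\|P_0g_k\|\le C\sqrt{n\varepsilon}.\tag{3.5}$$

*Proof* We work in the chart at $U$. By (3.1), $(Pz^0,s\,\mathrm{id})$ is interior to every $\widehat X_k$ for small $s>0$. The sum rule for convex subdifferentials thus provides normals $(-g_k,\Gamma_k)$ to $\widehat X_k$ at $(Pz,\mathrm{id})$ that satisfy (3.3) and (3.4).

For a unit vector $e$, testing (3.3) with $(Pz,\mathrm{id}-e\otimes e)$ gives $(\Gamma_ke,e)\ge0$. Hence $\Gamma_k\succeq0$, and (3.4) yields $U^*U\preceq\tau\,\mathrm{id}$ and $\Gamma:=\sum_k\Gamma_k\preceq\tau\,\mathrm{id}$.

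Put $t=\operatorname{tr}\Gamma$ and $a_k=(g_k,z^0-z)+\operatorname{tr}\Gamma_k$. By (3.4), $\sum_ka_k\le C+t$.

Let $\Pi$ be the orthogonal projection of $E$ onto $U^{-1}E_0$. For $e\in\mathbb B$ we have $p(U\Pi e)\le\sqrt{n\varepsilon}\sqrt\tau=\varepsilon$. So $(Pz^0,\frac\kappa{2\varepsilon}\Pi)\in\widehat X_k$, and (3.3) gives $\langle\Gamma_k,\Pi\rangle\le2\varepsilon a_k/\kappa$. As $\mathrm{id}-\Pi$ has rank at most $n$,

$$t=\langle\Gamma,\Pi\rangle+\langle\Gamma,\mathrm{id}-\Pi\rangle\le\frac{2\varepsilon}\kappa(C+t)+n\tau.$$

For $\varepsilon\le\kappa/4$ we conclude that $t\le C\varepsilon$ and $\sum_ka_k\le C$.

Finally, test (3.3) with $(Pz^0-v,0)$, where $v\in E$ and $p(v)\le\kappa/2$. This gives $(g_k,v)\le a_k$, and therefore $\|P_0g_k\|\le2a_k\sqrt{n\varepsilon}/\kappa$. ∎

The last lemma is the central count. It compares trace and rank of a diagonally dominant matrix, a classical device; see e.g. [1].

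**Lemma 5** *There is $C_1\ge1$ such that, for every $I$ and $0<\theta\le\tau/10$, the set*

$$I_\theta=\{m\in I:W(I)-W(I\setminus\{m\})\ge\theta\}$$

*has at most $C_1n\sqrt{\tau/\theta}$ elements.*

*Proof* Assume $I_\theta\ne\emptyset$. Let $\xi=(z,U)$ solve (3.2) for $I$, and work in the chart at $U$. For $m\in I_\theta$, the segment from $\xi$ to the solution for $I\setminus\{m\}$ is feasible for $I\setminus\{m\}$, and $\mathcal J$ is nonincreasing along it. Choose a point $\xi_m=(z+h_m,U(\mathrm{id}+\Theta_m))$ on it with $\mathcal J(\xi_m)=\mathcal J(\xi)-\theta$. By Lemma 2, the pair $y_m=(h_m,\sqrt\tau\,\Theta_m)$ satisfies $\|y_m\|^2\le13\theta$.

Define

$$q_{km}=(g_k,h_m)-\langle\Gamma_k,\Theta_m\rangle.$$

By (3.3), $q_{km}\ge0$ for $k\ne m$. By (3.4) and convexity, $\sum_{k\in I}q_{km}\le\mathcal J(\xi_m)-\mathcal J(\xi)=-\theta$. Thus

$$|q_{mm}|\ge\theta+\sum_{k\ne m}|q_{km}|.\tag{3.6}$$

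With $\alpha_k=(P_0g_k,-\Gamma_k/\sqrt\tau)$ and the product inner product, we can write

$$q_{km}=\big(g_k,(P-P_0)h_m\big)+(\alpha_k,y_m).\tag{3.7}$$

By (3.5), $\sum_k\|\alpha_k\|\le C\sqrt{n\varepsilon}$. So there is a subset $I'\subset I_\theta$ of size $r\ge|I_\theta|/2$ on which $\|\alpha_k\|\le C\sqrt{n\varepsilon}/r$.

Consider $\Lambda=(q_{km}/q_{mm})_{k,m\in I'}$. It has trace $r$, and (3.6) gives $|\Lambda|_F^2\le2r$. By (3.7), $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ has rank at most $n$ and the nuclear norm of $\Lambda_2$ is at most

$$\Big(\sum_{k\in I'}\|\alpha_k\|^2\Big)^{1/2}\Big(\sum_{m\in I'}\frac{\|y_m\|^2}{\theta^2}\Big)^{1/2}\le C\sqrt{n\varepsilon/\theta}=Cn\sqrt{\tau/\theta}.$$

Let $\Pi$ now be the orthogonal projection onto $(\ker\Lambda_1)^\perp$. Then

$$r=\operatorname{tr}(\Lambda\Pi)+\operatorname{tr}\big(\Lambda_2(\mathrm{id}-\Pi)\big)\le\sqrt{2rn}+Cn\sqrt{\tau/\theta}.$$

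Since $\sqrt{2rn}\le r/2+n$, the claim follows. ∎

*Proof of Proposition 2* Put $k_0=\lceil10C_1n\rceil$. For (i), combine (3.4), (3.3) tested with $(Pv,0)$, and (3.5):

$$(\nabla\Phi(z),z-v)\le\sum_k(g_k,z-v)\le\sum_k\operatorname{tr}\Gamma_k\le C\varepsilon.$$

Assertion (ii) follows from Lemma 3 and Lemma 5 with $\theta=\tau/20$.

For (iii), let $|I|=j>k_0$ and put $\theta_j=\tau(2C_1n/j)^2\le\tau/10$. Lemma 5 gives $|I_{\theta_j}|\le j/2$, so some index can be deleted at a loss in $W$ of less than $\theta_j$. Starting from $[K]$ and repeating, we reach a set $I_0$ with $|I_0|\le k_0$ and

$$W([K])-W(I_0)\le\sum_{j>k_0}\theta_j\le Cn\tau=C\varepsilon.$$

Since $W$ is monotone, the same bound holds for every $I\supset I_0$. The first part of Lemma 2 completes the proof. ∎

### 3.3 Upper bounds

*Proof of Theorem 1(i) and (ii)* By (2.1), it suffices to produce a $(C\varepsilon,\delta)$-equilibrium.

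*Step 1: a preliminary sample.* Draw $M_1=\lceil C\log(1/\beta)(1/\varepsilon+1/\delta)\rceil$ realizations. Let $P_j$ be the projection onto the first $j$ vectors of a fixed orthonormal basis of $H$. By compactness, $\|S(\omega)(\mathrm{id}-P_j)\|_{H\to L^\infty}$ decreases to zero. Let $j(\omega)$ be the first $j\ge1$ at which it is at most $\varepsilon$, and let $\bar j$ be the largest sampled value.

With probability at least $1-2\beta/3$,

$$\sup_{Z_{\rm ad}}\|F_{M_1}-F\|\le\sqrt\varepsilon\qquad\text{and}\qquad\mathbb P(j(\cdot)>\bar j)\le\delta/2.$$

The first bound is Lemma 1, and the second fails with probability at most $(1-\delta/2)^{M_1}$. We condition on such a sample.

Put $P=P_{\bar j}$ and $E=PH$. Define $X(\omega)=\{x\in E:\rho(x,\omega)\ge R\varepsilon\}$ if $j(\omega)\le\bar j$, and $X(\omega)=E$ otherwise. In the first case, $|\rho(Pz,\omega)-\rho(z,\omega)|\le R\varepsilon$ on $Z_{\rm ad}$. Consequently,

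$$V(z)\le\delta/2+\mathbb P(Pz\notin X(\cdot))\qquad\text{for }z\in Z_{\rm ad}.\tag{3.8}$$

If $4R\varepsilon\le\kappa$, the sets $X(\omega)$ satisfy (3.1). Moreover, for $v\in X_{\rm ad}$, concavity of $\rho$ gives

$$Pv'\in X(\omega),\qquad\text{where }v'=v+\tfrac{2R\varepsilon}\kappa(z^0-v).\tag{3.9}$$

*Step 2: the interaction between the players.* Write $F_{M_1}(z)=z+\hat Lz+\hat l$. We decompose this as $\nabla\Phi_0(z)+L_0z$. If all $T_i$ coincide, $\hat L$ is symmetric positive semidefinite, and we take $L_0=0$ and $\mathcal W=\{0\}$. Otherwise we take $L_0=\hat L$ and $\Phi_0(z)=\frac12\|z\|^2+(\hat l,z)$.

In the second case, regard $S$ as an operator $\hat S$ from $H$ into the $L^2$-space of the empirical measure times Lebesgue measure. Put $m=Nn(\sqrt\varepsilon)$. By (2.2) and (2.5), $\hat S$ has squared Hilbert–Schmidt norm at most $|D|m\sqrt\varepsilon$ on a subspace of codimension at most $m$. Removing $m$ further singular directions gives

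$$\hat S=S'+S'',\qquad\operatorname{rank}S'\le2m,\qquad\|S''\|^2\le|D|\sqrt\varepsilon.$$

The $i$th component of $\hat Lz$ is that of $\hat S^*T_i^*T_i\hat Sz$. So $\hat L$ lies within $C\sqrt\varepsilon$ of an operator of rank at most $4Nm$. Hence the closure of $L_0Z_{\rm ad}$ has a bounded $C\sqrt\varepsilon$-net $\mathcal W$ with

$$\log|\mathcal W|\le C\,n(\sqrt\varepsilon)\log(1/\varepsilon).$$

*Step 3: the rule.* Draw $K$ new blocks of $\lceil2/\delta\rceil$ realizations each, where

$$K=500k_0+\lceil20\log(3|\mathcal W|/\beta)\rceil.$$

Let $X_k$ be the intersection of the sets $X(\omega)$ over block $k$. Let $z(w,I)$ be the solution of (3.2) for $\Phi_w=\Phi_0+(w,\cdot)$. The rule returns $z=z(w,I)$ for the first pair with $w\in\mathcal W$ and $|I|\le K/100$ such that

$$\|L_0z-w\|\le C_2\sqrt\varepsilon\qquad\text{and}\qquad\#\{k:Pz\notin X_k\}\le K/4.\tag{3.10}$$

This is measurable, since the minimizers are unique and $\mathcal W$ can be selected among the finite subsets of a countable dense set.

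We show that such a pair exists if $C_2$ is large enough. By strong convexity, $w\mapsto z(w,[K])$ is nonexpansive. Since $L_0$ is compact, Schauder's theorem gives $w^*$ with $w^*=L_0z(w^*,[K])$. Choose $w\in\mathcal W$ within $C\sqrt\varepsilon$ of $w^*$, and take $I_0$ from Proposition 2(iii) for $\Phi_w$. Every $I\supset I_0$ then satisfies the first condition in (3.10).

Now add to $I_0$ a uniformly random set of $4k_0+1$ other indices. Delete a uniformly chosen one of them, say $k$, and call the result $I$. By Proposition 2(ii), $Pz(w,I)\notin X_k$ with probability less than $1/4$. Given $I$, the index $k$ is uniform on $[K]\setminus I$. So some $I\supset I_0$ with $|I|\le5k_0\le K/100$ also satisfies the second condition.

*Step 4: the violation probability.* Fix a pair $(w,I)$ with $|I|\le K/100$, and condition on the blocks in $I$. They determine $z=z(w,I)$. Suppose that $\mathbb P(Pz\notin X(\cdot))>\delta/2$. Each of the at least $0.99K$ remaining blocks is then violated, independently, with probability above $1/2$. By Hoeffding's inequality, the second condition in (3.10) holds with probability at most $e^{-0.12K}$.

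There are at most $|\mathcal W|(100e)^{K/100}\le|\mathcal W|e^{0.06K}$ pairs. By (3.8), the returned profile has $V(z)\le\delta$ except with probability $|\mathcal W|e^{-0.06K}\le\beta/3$.

*Step 5: the gap.* Let $v\in X_{\rm ad}$. Proposition 2(i), applied to $v'$ from (3.9), gives $(\nabla\Phi_w(z),z-v)\le C\varepsilon$. Step 1 and (3.10) give $\|F(z)-\nabla\Phi_w(z)\|\le C\sqrt\varepsilon$. By (2.4), $\Psi(z,v)\le C\varepsilon$.

The rule uses $M_1+K\lceil2/\delta\rceil$ realizations, which gives both bounds. ∎

*Remark 1* The upper bounds use the PDE only through linearity, the uniform bounds, and the compactness of $S(\omega):H\to L^\infty(D)$. The rule needs upper bounds for $n(\varepsilon)$ and $n(\sqrt\varepsilon)$, but neither $z^0$ nor the subspaces in Definition 1. We make no claim about its running time.

*Proof of the upper bounds in Theorem 2* For (i), take $p=C\|\cdot\|$, so that $n(\varepsilon)\le C/\varepsilon$. For (ii) and (iii), take

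$$p(v)=C\sum_ip_*(B_i^0v),\tag{3.11}$$

with $p_*=p_1$ and $p_*=p_\infty$, respectively. Then $d_{Nn}(p)\le Cd_n(p_*)$.

Proposition 1 gives $n(\varepsilon)\le C\varepsilon^{-d/4}$ in (ii), and also in (iii) for $d=3$. For $d=2$ in (iii) it gives $n(\varepsilon)\le C(\log(1/\varepsilon)/\varepsilon)^{1/2}$. In each case $n(\sqrt\varepsilon)\log(1/\varepsilon)$ obeys the same bound. Theorem 1(ii) applies, and by Remark 1 one rule serves the whole class. ∎

### 3.4 Lower bounds

In this subsection $A=1$, all $T_i$ coincide, and $Z_{\rm ad}^i=\{0\}$ and $B_i=0$ for $i\ge2$. We drop the player index, so the gap is $J(z)-\min_{X_{\rm ad}}J$.

Fix a cube $Q\Subset D$ and $\varphi\in C_c^\infty(D)$ with $0\le\varphi\le1$ and $\varphi=1$ on $Q$. For $g\in\mathcal K$ and $b\in\mathbb R$, consider the realization

$$Bv=-(g,v)\Delta\varphi,\qquad f=b\,\Delta\varphi,\qquad\psi=\varphi-1.\tag{3.12}$$

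It has state $u=((g,z)-b)\varphi$ and slack $\min\{(g,z)-b,1\}$, and it satisfies $\|Sv\|_{L^\infty}\le p(v)$.

We use families of laws $\mathbb P_\sigma$, $\sigma\in\{-1,1\}^n$, of the following form. Each label $j\in\{1,\dots,n\}$ is drawn with probability $20\delta/n$, and label $0$ is drawn otherwise. The realization at label $j\ge1$ depends on $\sigma$ only through $\sigma_j$. The realization at label $0$ and the deterministic data do not depend on $\sigma$. Let $I(z)$ be the set of $j\ge1$ such that $z$ violates the realization with label $j$ and sign $+1$.

**Lemma 6** *Let $n$ exceed an absolute constant, let $M\le n/(4000\delta)$, and let $\sigma$ be uniformly distributed. For the output $z$ of any rule, the following hold together with probability at least $0.7$:*

*(a) $\sum_j\sigma_j\le n/10$;*

*(b) $V(z)>\delta$ or $|I(z)|<n/5$.*

*Proof* For large $n$, (a) has probability at least $0.9$. By Markov's inequality, with probability at least $0.9$ no more than $n/20$ nonzero labels are drawn. Condition on such labels, their realizations and the output. If $|I(z)|\ge n/5$, then $I(z)$ contains at least $3n/20$ unseen labels, whose signs are still independent and uniform. For large $n$, more than a third of these signs are positive with probability at least $0.9$. In that case $V(z)>\delta$. ∎

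*Proof of Theorem 1(iii)* Choose $g_0\in\mathcal K$ with $\|g_0\|\ge2/3$. We treat the three terms of $\mathfrak m$ separately. For the first two, let $Z_{\rm ad}=\{tg_0/\|g_0\|^2:|t|\le1\}$ and use (3.12) with $g=g_0$.

*The term $\log(1/\beta)/\delta$.* Let $T=0$. Under one law, $b=-1$ surely. Under a second, $b=1/2$ with probability $2\delta$ and $b=-1$ otherwise. In both cases $t=1$ is a Slater point. Success requires $t<1/2$ under the first law and $t\ge1/2$ under the second. Hence $(1-\beta)(1-2\delta)^M\le\beta$, and so $M\ge c\log(1/\beta)/\delta$.

*The term $\log(1/\beta)/\varepsilon$.* Let $T=\mathrm{id}$ and $u_d=0$, and replace $\psi$ by $-3$. Let $b\in\{-1,1\}$ have mean $C\sqrt\varepsilon$ under one law and $-C\sqrt\varepsilon$ under another. For large $C$, the two sets of $\varepsilon$-minimizers are disjoint. The Kullback–Leibler divergence of the two sample laws is at most $C'M\varepsilon$. Any test between them has maximal error at least $\frac14e^{-C'M\varepsilon}$ [25, Thm. 2.2]. Hence $M\ge c\log(1/\beta)/\varepsilon$.

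*The term $n(\varepsilon)/\delta$.* Put $C_*=12800$, $s=4\varepsilon$ and $n=n(C_*\varepsilon)-1$. By (2.1), $n(\varepsilon)\le C_*(n+1)$. In view of the first term, we may assume that $n$ is large. By minimality, $d_n^2\ge C_*n\varepsilon$.

Let $e=g_0/\|g_0\|$. Choose $h_1,\dots,h_n\in\mathcal K$ such that the volume spanned by $e,h_1,\dots,h_n$ is at least half its supremum. Each $h_j$ then has distance at least $d_n/2$ from the span of the other $n$ vectors.

Put $g_j=(3g_0+h_j)/4\in\mathcal K$, so that $(g_j,e)\ge1/4$. Multiplying the dual basis vectors of the $h_j$ by $4$, we obtain $v_j\perp e$ with

$$(g_j,v_j)=1,\qquad(g_k,v_j)=0\ \text{ for }k\ne j,\qquad\|v_j\|\le8/d_n.$$

Let $T=0$, $\bar z=\frac1n\sum_{j=1}^ng_j$ and

$$Z_{\rm ad}=\{z:\|z-\bar z\|\le1,\ (g_j,z-\bar z)\ge-s\text{ for }j=1,\dots,n\}.$$

At label $j\ge1$ use (3.12) with $g=g_j$ and $b=(g_j,\bar z)+\sigma_js$. At label $0$ use $B=0$, $f=0$ and $\psi=-1$. The point $\bar z+e$ has slack at least $1/8$, so these games lie in $\mathcal C_0(p)$. Their objective satisfies

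$$J(z)-J(\bar z)=\frac1n\sum_j(g_j,z-\bar z)+\tfrac12\|z-\bar z\|^2.$$

Consider $z_\sigma=\bar z+s\sum_j\sigma_jv_j$. The mean of $\|z_\sigma-\bar z\|^2$ over $\sigma$ is at most $64s^2n/d_n^2\le s/50$. So $\|z_\sigma-\bar z\|^2\le s/5$ with probability at least $0.9$. If (a) also holds, then $z_\sigma\in X_{\rm ad}$ and $J(z_\sigma)-J(\bar z)\le0.2s$.

On the other hand, every $z\in Z_{\rm ad}$ with $|I(z)|<n/5$ has $J(z)-J(\bar z)\ge0.8s-0.2s$. Its gap is then at least $0.4s>\varepsilon$. By Lemma 6, a rule with $M\le n/(4000\delta)$ fails with probability at least $0.6$ on average over $\sigma$, and hence for some $\sigma$. ∎

For the next proof and for Section 4.2, divide $Q$ into $n=k^d$ equal cubes $Q_j$. Let $\varphi_j\in C_c^\infty(Q_j)$ be scaled copies of a fixed nonnegative function, so that

$$\max\varphi_j=1,\qquad\int\varphi_j=a_0/n,\qquad|\Delta\varphi_j|\le Cn^{2/d},$$

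with a constant $a_0>0$. Put $b_0=\|\Delta\varphi\|_{L^\infty}$.

*Proof of the lower bounds in Theorem 2* Assertion (i) is Theorem 1(iii) for $p=\|\cdot\|$. The two-point examples above satisfy Assumption 2. It remains to obtain the term $\varepsilon^{-d/4}/\delta$ under that assumption.

Take $B=T=\mathrm{id}$, $u_d=-\chi_Q$, $\psi=\varphi-1$, $Z_{\rm ad}=\{|z|\le b_0\}$ and $s=10\varepsilon/a_0$. Let $f=s\Delta\varphi_j$ at a label $j$ with $\sigma_j=1$, and $f=0$ at all other labels. Then $-\Delta\varphi$ is a Slater point, and

$$J(z)-J(0)=(Sz,\chi_Q+\mathbb Eu_f)+\tfrac12\|Sz\|^2+\tfrac12\|z\|^2.$$

The weight $\chi_Q+\mathbb Eu_f$ vanishes outside $Q$ and lies in $[1-s,1]$ on $Q$.

The control $z_\sigma=-s\sum_{\sigma_j=1}\Delta\varphi_j$ satisfies the state constraint at every label. Under (a),

$$J(z_\sigma)-J(0)\le0.55\,a_0s+Cs^2n^{4/d}.$$

Choose the largest $n=k^d$ for which the right-hand side is at most $0.6\,a_0s$. Then $n\asymp\varepsilon^{-d/4}$ and $|z_\sigma|\le C\sqrt s\le b_0$, so $z_\sigma\in X_{\rm ad}$.

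Now suppose that $V(z)\le\delta$ and $|I(z)|<n/5$. Label $0$ forces $Sz\ge0$ on $Q$, and $Sz\ge s\varphi_j$ on $Q_j$ for $j\notin I(z)$. Hence $J(z)-J(0)\ge0.8(1-s)a_0s\ge0.75\,a_0s$, and the gap exceeds $\varepsilon$. Lemma 6 concludes the proof. ∎

## 4 A Moreau–Yosida scheme with optimal sample size

In this section Assumptions 1 and 2 hold, and $p$ is given by (3.11) with $p_*=p_1$. In this setting the ellipsoids can be dispensed with.

### 4.1 Sampling, smoothing and discretization

Let $\omega^1,\dots,\omega^M$ be independent samples. Let $\tilde u=\tilde Sz+\tilde u_f$ be an approximation of the state, for instance by finite elements, such that at each sample

$$\|\tilde S-S\|_{H\to L^\infty}\le\frac\varepsilon{2R},\qquad\|\tilde u_f-u_f\|_{L^\infty}\le\frac\varepsilon2.$$

Each player minimizes the sample average of their cost, computed with $\tilde u$, plus the penalty

$$\mathcal P(z)=\frac\gamma{2M}\sum_m\big\|\big(\psi(\omega^m)+4\varepsilon-\tilde u(z,\omega^m)\big)_+\big\|^2.$$

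This is the penalized game of [11] with the obstacle raised by $4\varepsilon$. Let $\widetilde F$ be the pseudo-gradient of the sampled costs without the penalty. Then $\|\widetilde F-F_M\|\le C\varepsilon$ on $Z_{\rm ad}$. We accept any $z\in Z_{\rm ad}$ with

$$(\widetilde F(z)+\nabla\mathcal P(z),z-v)\le\varepsilon\qquad\text{for all }v\in Z_{\rm ad}.\tag{4.1}$$

Every Nash equilibrium of the penalized game qualifies. One exists by Schauder's theorem, applied to the compact map $z\mapsto\operatorname{Proj}_{Z_{\rm ad}}(z-\widetilde F(z)-\nabla\mathcal P(z))$.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\|\psi(\omega)\|_{H^2(D)}\le R$. Suppose that*

$$M\ge C\,\mathfrak m_{d/4}\qquad\text{and}\qquad\gamma\ge C\,\delta^{-1}\varepsilon^{-(4+d)/(4-d)}.$$

*Then, with probability at least $1-\beta$, every solution of (4.1) is a $(C\varepsilon,\delta)$-equilibrium of (1.1).*

As in [20], we confine all solutions to a deterministic set. For a constant $C_3$ fixed below, let

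$$\mathcal E=\{z\in Z_{\rm ad}:(z,z-v)\le C_3(p(z-v)+\varepsilon)\text{ for all }v\in Z_{\rm ad}\}.$$

The halving argument in the next proof is borrowed from the duality theory of entropy numbers [24].

**Lemma 7** *The set $Z_{\rm ad}$ can be partitioned into at most $\exp(C\varepsilon^{-d/2})$ sets of $p$-diameter at most $\varepsilon$. For $\mathcal E$, at most $\exp(C\varepsilon^{-d/4})$ such sets are needed.*

*Proof* For $t\le1$, the unit ball of $H^2(D)$ is covered by $\exp(Ct^{-d/2})$ sets of $L^\infty$-diameter $t$ [2]. The operator $G_1$ is bounded from $L^2(D)$ to $H^2(D)$. So a subset of $H$ of diameter at most $r$ splits into $\exp(C(r/t)^{d/2})$ sets of $p$-diameter at most $t$, for any $t\le r$. This proves the first claim.

For $z,z'\in\mathcal E$, adding the defining inequalities gives

$$\|z-z'\|^2\le2C_3\big(p(z-z')+\varepsilon\big).$$

Thus a subset of $\mathcal E$ of $p$-diameter at most $t$, where $\varepsilon\le t\le C$, has diameter at most $C\sqrt t$ in $H$. It therefore splits into $\exp(Ct^{-d/4})$ sets of $p$-diameter at most $t/2$. Iterate from $t=C$ down to $\varepsilon$ and sum the geometric series of exponents. ∎

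**Lemma 8** *Let a deterministic set $\mathcal S\subset Z_{\rm ad}$ be partitioned into at most $e^h$ sets of $p$-diameter at most $\varepsilon$. Let $M\ge8(h+\log(2/\beta))/\delta$. With probability at least $1-\beta/2$, every $z\in\mathcal S$ with $\#\{m:\rho(z,\omega^m)<2\varepsilon\}\le\delta M/2$ satisfies $V(z)\le\delta$.*

*Proof* Fix a point $y$ in each cell. By Chernoff's inequality, except with probability $e^{h-\delta M/8}$, each $y$ with $\mathbb P(\rho(y,\cdot)<\varepsilon)>\delta$ has slack below $\varepsilon$ at more than $\delta M/2$ samples. For $z$ as in the statement, the point $y$ of its cell satisfies $|\rho(y,\cdot)-\rho(z,\cdot)|\le\varepsilon$. It therefore has at most $\delta M/2$ such samples. Hence $V(z)\le\mathbb P(\rho(y,\cdot)<\varepsilon)\le\delta$. ∎

*Proof of Theorem 3* Let $z$ satisfy (4.1), and put $\mu_m=\gamma(\psi(\omega^m)+4\varepsilon-\tilde u(z,\omega^m))_+$. Then $\nabla\mathcal P(z)=-\frac1M\sum_m\tilde S(\omega^m)^*\mu_m$. Where $\mu_m>0$, we have

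$$\tilde u(z^0,\omega^m)-\tilde u(z,\omega^m)\ge\kappa-5\varepsilon\ge\kappa/2.$$

Taking $v=z^0$ in (4.1) therefore gives

$$\frac1M\sum_m\|\mu_m\|_{L^1}\le C.\tag{4.2}$$

By (4.2) and the form of $F_M$, both $|(\nabla\mathcal P(z),z-v)|$ and $|(\widetilde F(z)-z,z-v)|$ are at most $C(p(z-v)+\varepsilon)$ for $v\in Z_{\rm ad}$. So (4.1) implies $z\in\mathcal E$ for a suitable $C_3$.

Suppose that $\rho(z,\omega^m)<2\varepsilon$, and put $y=\psi(\omega^m)+3\varepsilon-u(z,\omega^m)$. Then $\sup y>\varepsilon$, $\|\Delta y\|\le C$ and $\mu_m\ge\gamma y_+$. The Slater condition gives $y<0$ on $\partial D$. Applying (2.3) with $A=1$ and $k=\varepsilon/2$, we find $|\{y>\varepsilon/2\}|\ge c\varepsilon^{2d/(4-d)}$. Thus

$$\|\mu_m\|_{L^1}\ge c\gamma\,\varepsilon^{(4+d)/(4-d)}.$$

By (4.2) and the choice of $\gamma$, this happens for at most $\delta M/2$ indices. By Lemmas 7 and 8, with probability at least $1-\beta/2$ all solutions of (4.1) have $V(z)\le\delta$.

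Finally, let $v\in X_{\rm ad}$ and $v'=v+\frac{5\varepsilon}\kappa(z^0-v)$. Then $\mathcal P(v')=0$, so convexity gives $(\nabla\mathcal P(z),z-v')\ge0$. By (4.1), $(\widetilde F(z),z-v)\le C\varepsilon$. On the event of Lemma 1, (2.4) gives $\Psi(z,v)\le C\varepsilon$. ∎

### 4.2 Non-variational equilibria and the SUFR condition

Consider now the sampled GNEP with exact states, sample average costs and the shared constraints

$$\rho(z,\omega^m)\ge2\varepsilon,\qquad m=1,\dots,M.\tag{4.3}$$

Following [11], we say that SUFR holds with constant $\kappa$ if, for every $i$ and every admissible $z_{-i}$, there is $v_i^0\in Z_{\rm ad}^i$ with $\rho((v_i^0,z_{-i}),\cdot)\ge\kappa$ a.s.

**Theorem 4** *Let Assumptions 1 and 2 hold.*

*(i) If $M\ge C(\varepsilon^{-d/4}+\log(1/\beta))/\delta$, then with probability at least $1-\beta$ every variational equilibrium of the sampled game has $V\le\delta$. Under SUFR with constant $\kappa$, so does every generalized Nash equilibrium.*

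*(ii) Without SUFR, the conclusion holds for all generalized Nash equilibria if $M\ge C(\varepsilon^{-d/2}+\log(1/\beta))/\delta$.*

*(iii) Let $N=2$, $\kappa\le1/8$ and $R\ge R_0(D)$. For all small $\varepsilon,\delta$ there is a game satisfying both assumptions with the following property. Whenever $12\le M\le c\,\varepsilon^{-d/2}/\delta$, the sampled game has, with probability at least $0.8$, a generalized Nash equilibrium with $V\ge2\delta$.*

*Proof* (i) Let SUFR hold, and let $z$ be a generalized Nash equilibrium. For $v_i\in Z_{\rm ad}^i$, put $t=p(v_i-z_i)$ and $s=t/(t+\kappa/2)$. The deviation $(1-s)v_i+sv_i^0$ has slack at least $(1-s)(2\varepsilon-t)+s\kappa\ge2\varepsilon$ at each sample. Optimality of $z_i$ against this deviation gives

$$(F_M(z)_i,z_i-v_i)\le Cs\le Cp(z_i-v_i).$$

Summing over $i$ and using $|(F_M(z)-z,z-v)|\le Cp(z-v)$ shows that $z\in\mathcal E$. For a variational equilibrium, the same argument applies to the whole profile, with $z^0$ in place of $v_i^0$. Lemmas 7 and 8 give the claim.

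(ii) Apply Lemmas 7 and 8 to $Z_{\rm ad}$.

(iii) Take $A=1$, $T_i=0$, $B_i^0=\mathrm{id}$, $\psi=\varphi-1$ and $Z_{\rm ad}^i=\{|z_i|\le b_0\}$. Choose $n=k^d\asymp\varepsilon^{-d/2}$ with $3\varepsilon|\Delta\varphi_j|\le b_0/2$. The realizations are of two kinds.

- The gains $(b_1,b_2)=(2,-1)$ and $(-1,2)$, with $f=0$, each have probability $(1-4\delta)/2$.
- For $j=1,\dots,n$, the gains $(\frac12,\frac12)$ with $f=3\varepsilon\Delta\varphi_j$ have probability $4\delta/n$.

The profile $z_1=z_2=-\Delta\varphi$ is a Slater point.

Let $12\le M\le n/(80\delta)$. With probability at least $1-2(3/4)^{12}-0.1>0.8$, both realizations of the first kind are drawn and at least $n/2$ labels $j$ are not. Let $Q'$ be the union of the unseen cubes $Q_j$, and write $y_i=G_1z_i$.

Let $\mathcal Y$ be the closed convex set of admissible profiles that satisfy (4.3) and $y_1=y_2=2\varepsilon$ on $Q'$. It is nonempty, since it contains the profile with

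$$y_1=y_2=2\varepsilon\varphi+3\varepsilon\sum_{j\text{ seen}}\varphi_j.$$

Let $z$ minimize $\|z_1\|^2+\|z_2\|^2$ over $\mathcal Y$.

On $Q'$, the sampled constraints include $2y_1-y_2\ge2\varepsilon$ and $2y_2-y_1\ge2\varepsilon$. If one of $y_1,y_2$ equals $2\varepsilon$ there, so must the other. Hence every feasible unilateral deviation from $z$ stays in $\mathcal Y$, and $z$ is a generalized Nash equilibrium.

For each unseen $j$, the state on $Q_j$ is $2\varepsilon-3\varepsilon\varphi_j$, which takes the value $-\varepsilon$, while $\psi=0$ there. Therefore $V(z)\ge2\delta$. ∎

## 5 Conclusions and outlook

Under Assumption 1, the number $n(\varepsilon)$ plays for almost sure state constraints the role that the number of variables plays in finite-dimensional scenario optimization. It gives the exact order of the minimax sample size for optimization problems and for games with a common observation operator. Under Assumption 2 the resulting exponent is $d/4$, also for non-monotone games, and for obstacles bounded in $H^2$ a tightened Moreau–Yosida scheme attains it. The SUFR condition, used in [11] to pass to the limit in the penalty, also has a statistical meaning: it makes all generalized equilibria reliable at the sample size that suffices for variational ones.

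Several questions remain open. We do not know whether the additional term in Theorem 1(ii) is necessary when the widths decay faster than any power. For measurable coefficients under Assumption 2(i), our bounds differ by $\sqrt{\log(1/\varepsilon)}$ if $d=2$, and for $d=1$ they place the exponent between $1/4$ and $1/3$. We have not shown that the penalty parameter in Theorem 3 is the smallest possible. Vanishing control costs, unbounded coefficients and the computational cost of finding equilibria are not treated.

## References

1. Alon, N.: Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. **18**, 3–15 (2009)
2. Birman, M.Sh., Solomyak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. **73**(115), 331–355 (1967)
3. Boero, I., Hounie, I., Chamon, L.F.O., Ribeiro, A.: Everywhere learning: artificial intelligence with pointwise constraints. arXiv:2606.01557 (2026)
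4. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
5. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**, 1211–1230 (2008)
6. Campi, M.C., Garatti, S.: Wait-and-judge scenario optimization. Math. Program. **167**, 155–189 (2018)
7. Chamon, L.F.O., Ribeiro, A.: Probably approximately correct constrained learning. In: Advances in Neural Information Processing Systems 33 (2020)
8. Crammer, K., Mohri, M., Pereira, F.: Gaussian margin machines. In: Proceedings of AISTATS (2009)
9. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Inform. Comput. **82**, 247–261 (1989)
10. Fabiani, F., Margellos, K., Goulart, P.J.: Probabilistic feasibility guarantees for solution sets to uncertain variational inequalities. arXiv:2005.09420 (2020)
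11. Gahururu, D.B., Hintermüller, M., Surowiec, T.M.: Risk-neutral PDE-constrained generalized Nash equilibrium problems. Math. Program. **198**, 1287–1337 (2023)
12. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. **25**, 569–590 (2001)
13. Geiersbach, C., Milz, J.: Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization. arXiv:2507.06982 (2025)
14. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
15. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
16. Lauer, F.: Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891 (2023)
17. Littlestone, N., Warmuth, M.K.: Relating data compression and learnability. Technical report, University of California, Santa Cruz (1986)
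18. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. **19**, 674–699 (2008)
19. Milz, J.: Sample average approximations of strongly convex stochastic programs in Hilbert spaces. arXiv:2104.05114 (2021)
20. Milz, J., Ulbrich, M.: Sample size estimates for risk-neutral semilinear PDE-constrained optimization. arXiv:2207.14755 (2022)
21. Paccagnan, D., Campi, M.C.: The scenario approach meets uncertain variational inequalities and game theory. arXiv:1903.06762 (2019)
22. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
23. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**, 226–230 (1988)
24. Tomczak-Jaegermann, N.: Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. I **305**, 299–301 (1987)
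25. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
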